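# Order-Optimal Threshold Sets for Multi-Threshold Neurons in ANN-to-SNN Conversion with Sub-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-threshold neurons allow a Spiking Neural Network (SNN) to reproduce an Artificial Neural Network (ANN) in few time-steps. Existing designs fix the ratios between the thresholds, often to powers of two, and tune one common scale. This paper optimizes all thresholds and the firing rule of a neuron together. Let $N$ be the number of net spike patterns available with $n$ signed thresholds, $T$ time-steps and at most $k$ spikes. For a centered Gaussian input of variance $\sigma^2$, held constant in time, we prove that the least mean squared error has order $\sigma^2/N^2$ for all $n$ and $k$, with constants depending only on $T$. Thus $n$ thresholds match $N$ freely placed output levels up to a constant factor. The factor is asymptotically at most 6 when $2\le k\le n^{1/4}$. For fixed $T$, spike budgets proportional to $n$ and bounded symmetric unimodal densities, the order $N^{-2}$ is attainable exactly when the input is sub-Gaussian. We also obtain matching bounds for uneven sub-Gaussian currents with bounded conditional densities, over horizons up to the number of patterns per step. Without a spike cap, we give a firing rule for constant inputs that takes $O(n)$ expected operations for fixed $T$.

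## 1 Introduction

SNNs communicate through spikes, so a synapse performs an addition only when its source neuron fires. ANN-to-SNN conversion obtains such networks by replacing the units of a trained ANN with spiking neurons. A conversion is judged by its error, its number of time-steps and its number of spikes.

Multi-threshold neurons improve this trade-off by giving spikes several amplitudes. Zhang et al. (2026) proposed the Harmony Multi-Threshold (H-MT) neuron. It has positive and negative spikes at the thresholds $\theta,\theta/2,\dots,\theta/2^{n-1}$, and several may fire at once. They then optimize $\theta$ for a Gaussian input. This leaves open the underlying design question: *how accurate can a neuron with $n$ thresholds be, given its time-steps and its spikes?*

Counting gives a lower bound, since $N$ spike patterns produce at most $N$ output levels. It is not clear that this bound can be approached. The levels are integer combinations of only $n$ numbers, and $N$ can be exponential in $n$. Equally spaced levels lose a factor $\log N$ on a Gaussian input. To avoid that loss, the levels must thin out along the tail at a Gaussian rate, and they must remain well spread at the scale of a single gap.

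In this article we show that all of these requirements can be met. Our contributions are as follows:

- We determine the optimal error for a constant Gaussian input, for every number of thresholds and every spike budget, up to a factor depending only on $T$. For $2\le k\le n^{1/4}$ and $n\to\infty$, we locate it within a factor 6, or 1.3 bits.
- We show that Gaussian tails are the exact limit. For fixed $T$, budgets proportional to $n$ and bounded symmetric unimodal densities, the counting bound gives the right order if and only if the input is sub-Gaussian. The same holds for binary-coded quantization of ANNs.
- We treat uneven currents for the map $y=x$. For sub-Gaussian currents with bounded conditional densities, one time-invariant neuron is order-optimal among all causal neurons with the same per-step budget, at every horizon up to the number of patterns per step.
- For constant sub-Gaussian inputs, fixed $T$ and no spike cap, we attain the order $N^{-2}$ with no lookup table and $O(n)$ expected integer operations.

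## 2 Related Works

### 2.1 Neuron Design in SNNs

Bu et al. (2022) separated the clipping, quantization and unevenness errors of the integrate-and-fire neuron. Later designs use equally spaced thresholds (Lv et al. 2024), one spike per step from a power-of-two set (Huang et al. 2025), or several such spikes per step (Zhang et al. 2026). Stöckl and Maass (2021) let the spike amplitude vary with time. In our accounting, each distinct amplitude counts as a threshold.

### 2.2 Threshold Policy and Scalar Quantization

Huang et al. (2025) and Zhang et al. (2026) tune the scale of a uniform grid. The same objective for centered Gaussian weights is analyzed by von Berg et al. (2026). For a Gaussian, the best uniform grid with $N$ levels has error of order $\log N/N^2$ (Hui and Neuhoff 2001), whereas free levels attain $1/N^2$ (Graf and Luschgy 2000).

Binary-coded quantization lies between these cases. It uses the levels $\sum_i\pm\lambda_i$ with $n$ free scales (Zhang et al. 2018). Pouransari, Tu, and Tuzel (2020) solved its least squares problem for $n\le2$ and gave a greedy approximation for larger $n$. Corollary 4.7 gives the order of the optimum for Gaussian inputs and all $n$.

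### 2.3 Random Subset Sums

Lueker (1998) showed that the subset sums of $n$ random numbers approximate bounded targets with exponentially small error. Borgs et al. (2009) proved Poisson limits for random signed sums. For sums of $k$ out of $n$ numbers, Natale et al. (2024) obtained a constant success probability near the counting bound, for targets in the central range. Their bound for all targets at once requires a squared logarithm of the precision.

These results do not give a mean squared error of order $N^{-2}$. That requires moment bounds for the gaps at targets up to order $\sqrt{\log N}$ standard deviations from the center.

Our proofs use several known ideas. The second moment method for random sums goes back to Erdős and Rényi (1965), and filling holes by random translates to Rogers (1957). Superposing many comparable amplitudes to obtain a Gaussian profile is used in modulation (Duan, Rimoldi, and Urbanke 1997). The feedback rule in Section 4.3 is first-order sigma-delta modulation, and the digit loop in Algorithm 1 is a $q$-adic expansion.

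## 3 Preliminaries

### 3.1 Multi-Threshold Spiking Neurons

A neuron has thresholds $\lambda=(\lambda_1,\dots,\lambda_n)$. At time-step $t$ it receives a current $u[t]$ and chooses $s_i[t]\in\{-1,0,1\}$, meaning a negative spike, no spike or a positive spike at threshold $i$. Starting from $v[0]=0$, its dynamics are

$$m[t]=v[t-1]+u[t],\qquad x[t]=\sum_{i=1}^n\lambda_is_i[t],\qquad v[t]=m[t]-x[t].\tag{1}$$

The average input $z=\frac1T\sum_tu[t]$ and average output $\phi(T)=\frac1T\sum_tx[t]$ satisfy

$$\phi(T)=z-v[T]/T.\tag{2}$$

Since both signs are available, we allow any real $\lambda_i$. H-MT with its communication mechanism is the case $\lambda_i=\theta/2^{i-1}$, with $x[t]$ an available level nearest to $m[t]$. There $v$ is the potential of its positive half minus $\lambda_n/2$.

### 3.2 Spike Patterns

If at most $k$ spikes are fired in $T$ steps, the net counts $s_i=\sum_ts_i[t]$ lie in

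$$\mathcal P(n,T,k)=\Big\{s\in\mathbb Z^n:\ \max_i|s_i|\le T,\ \sum_i|s_i|\le k\Big\}.$$

Here $n,T,k\ge1$, and $k=nT$ means that there is no cap. We write $N=N(n,T,k)=|\mathcal P(n,T,k)|$. Absorbing the factor $1/T$ into $\lambda$, the output levels are $\lambda\cdot s$. The least error at a target $y$ is

$$e_\lambda(y)=\min_{s\in\mathcal P(n,T,k)}|y-\lambda\cdot s|.$$

Since the neuron may stay silent, $e_\lambda(y)\le|y|$.

## 4 Method

In this section we state the results and describe the constructions. The proofs are in Appendices A to E.

### 4.1 Optimization of All Thresholds

**Definition 4.1.** The optimal conversion error for a random target $X$ is

$$QE^*(n,T,k)=\inf_{\lambda\in\mathbb R^n}\mathbb E\,e_\lambda(X)^2.$$

No firing rule within the budget has smaller error. If the current is constant in time, the neuron knows $X$ at the first step and can emit the nearest pattern. In that case $QE^*$ is the optimum over all thresholds and all firing rules.

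**Assumption 4.2.** $X$ is sub-Gaussian with scale $\tau$, that is, $\mathbb E\exp(X^2/\tau^2)\le2$.

**Theorem 4.3.** *For each $T$ there is a constant $C_T$ such that the following hold for all $n$ and $k$.*

1. *If $X$ has a density bounded by $f_{\max}$, then $QE^*\ge1/(12f_{\max}^2N^2)$.*
2. *Under Assumption 4.2, $QE^*\le C_T\tau^2/N^2$.*

*In particular, for $X\sim\mathcal N(0,\sigma^2)$,*

$$\frac\pi6\,\frac{\sigma^2}{N^2}\ \le\ QE^*(n,T,k)\ \le\ 3C_T\,\frac{\sigma^2}{N^2}.\tag{3}$$

A nonzero mean can be moved into the bias of the next layer. Part 2 needs no density, so it also applies to the ReLU target $\max(X,0)$. The constant must depend on $T$, because for $n=1$ the levels form a uniform grid.

The upper bound comes from an estimate that holds at every target.

**Lemma 4.4.** *For each $T$ there is a constant $C$ such that, for all $n$ and $k$, some random threshold vector $\lambda$ satisfies*

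$$\mathbb E_\lambda\,e_\lambda(y)^4\le Ce^{Cy^2}N^{-4}\qquad\text{for every }y\in\mathbb R.\tag{4}$$

Let $\kappa=\min(k,n)$. For large $\kappa$, most thresholds in the construction are random numbers between $\kappa^{-1/2}$ and $2\kappa^{-1/2}$. Their signed sums have a bell-shaped profile, and precision comes from cancellation between spikes. A small reserve of further thresholds supplies one last spike, which fills the holes.

For sparse firing the constant can be made explicit.

**Theorem 4.5.** *Let $X\sim\mathcal N(0,\sigma^2)$, and let $n\to\infty$ with $2\le k\le n^{1/4}$ and arbitrary $T$. Then*

$$\frac{\sqrt3\,\pi}{2}\le\liminf\frac{N^2QE^*}{\sigma^2}\le\limsup\frac{N^2QE^*}{\sigma^2}\le3\sqrt3\,\pi.$$

The left side is the Lloyd–Max constant for $N$ free levels. The right side is six times as large.

### 4.2 Necessity of Gaussian Tails

Free levels attain the order $N^{-2}$ whenever $X$ has a finite moment of order greater than two. Neurons that fire a constant fraction of their thresholds need much more.

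**Theorem 4.6.** *Fix $T$ and $\alpha>0$, and let $k=k(n)\ge\alpha n$. Suppose that $X$ has a bounded even density that is non-increasing on $[0,\infty)$. Then $\sup_nN^2QE^*<\infty$ if and only if $X$ is sub-Gaussian.*

**Corollary 4.7.** *For such a density, the optimal binary-coded error*

$$\inf_{\lambda\in\mathbb R^n}\mathbb E\min_{s\in\{-1,1\}^n}(X-\lambda\cdot s)^2$$

*has order $4^{-n}$ if and only if $X$ is sub-Gaussian.*

### 4.3 Uneven Inputs

In a hidden layer the current varies with time, and the neuron must fire before it knows $z$. The analysis of H-MT assumes that all currents have the sign of $z$ and lie in the same range as $z$. The next theorem allows them to change sign and to depend on each other.

**Theorem 4.8.** *Suppose that each $u[t]$ is sub-Gaussian with scale $\tau$. Suppose also that its conditional density given the earlier currents is at most $A/\tau$, where $A\ge1$. Consider causal neurons with $n$ thresholds and at most $k$ spikes per step, and put $N_1=N(n,1,k)$.*

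1. *Every such neuron satisfies $\mathbb E(\phi(T)-z)^2\ge\tau^2/(12A^2T^2N_1^2)$ for all $T$.*
2. *There are thresholds, depending only on $n,k,\tau$, such that firing the level nearest to $m[t]$ gives*
$$\mathbb E(\phi(T)-z)^2\le\frac{C\sqrt A\,\tau^2}{T^2N_1^2}\qquad\text{for all }T\le N_1,$$
*where $C$ is an absolute constant.*

The assumptions hold, for example, when $u[t]$ is a persistent Gaussian signal plus independent Gaussian noise of comparable variance.

### 4.4 Firing without a Lookup Table

The nearest level can be found by binary search in a sorted table of $N$ entries. When there is no spike cap, the table can be removed. Put $q=2T+1$. We choose integer thresholds that are distinguished by their divisibility by $q$, although most have about the same size.

**Algorithm 1: Firing rule without a spike cap**

**Input:** target $z$; unit $\Delta$; integer thresholds $\Lambda_0,\dots,\Lambda_{n-11}$ with $\Lambda_i\equiv q^i\pmod{q^{i+1}}$; ten further integer thresholds $\eta_1,\dots,\eta_{10}$; search length $M$.

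For $d=0,\dots,M-1$, and for each $j=1,\dots,10$:

1. Set $Y\leftarrow\operatorname{round}(z/\Delta)+d-\eta_j$.
2. For $i=0,\dots,n-11$, choose $s_i\in\{-T,\dots,T\}$ with $s_i\equiv Y/q^i\pmod q$, and set $Y\leftarrow Y-s_i\Lambda_i$.
3. If $Y=0$, fire the pattern $s$ and one positive spike at $\eta_j$, and stop.

**Output:** $\Delta(\Lambda\cdot s+\eta_j)$, or $0$ if no trial succeeds.

**Theorem 4.9.** *Fix $T$. Under Assumption 4.2, for all sufficiently large $n$ there are parameters for which Algorithm 1 has mean squared error at most $C_T\tau^2(2T+1)^{-2n}$. With these parameters it uses an expected $O_T(n)$ operations on integers with $O_T(n)$ digits.*

## 5 Comparison of Results

### 5.1 Comparison with Previous Neuron Designs

Table 1 compares three designs. The positional ladder is the natural improvement of H-MT that keeps a uniform grid. Without a cap, it uses powers of $2T+1$. With a cap $k$ dividing $n$, it uses $k$ digits with $n/k$ thresholds each, and has $(1+2n/k)^k$ levels.

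| Design | No spike cap | At most $k\le n^{1/4}$ spikes |
|---|---|---|
| H-MT thresholds, best scale | $\Theta(n\,4^{-n})$ | $\ge4^{-5k-8}$ |
| Positional ladder | $\Theta(n\,(2T+1)^{-2n})$ | $\Omega((2n/k)^{-2k})$ |
| Optimal thresholds | $\Theta((2T+1)^{-2n})$ | $\Theta(k\,(2en/k)^{-2k})$ |

Table 1: Mean squared error for a constant standard Gaussian input and fixed $T$. The uniform-grid orders are from Hui and Neuhoff (2001). The other entries follow from Theorem 4.3, Proposition 5.1 and the count $N\sim2^k\binom nk$ in Appendix B.

Without a cap, the ladder already gives the exponential improvement over H-MT, and our construction removes the remaining factor $n$. With a cap, our construction improves on the ladder by a factor of order at least $e^{2k}/k$.

### 5.2 Energy and the Number of Thresholds

Synaptic energy is usually estimated by the number of spikes. By (3), a root mean squared error $\sigma2^{-B}$ requires $\log_2N\ge B-O(1)$, and $\log_2N\ge B+O_T(1)$ suffices. In the sparse range, each spike therefore carries about $\log_2(2en/k)$ bits. With power-of-two thresholds, each spike carries a bounded number of bits, however many thresholds are added.

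**Proposition 5.1.** *Let $X\sim\mathcal N(0,\sigma^2)$. If all thresholds belong to $\{\theta2^j:j\in\mathbb Z\}$ for some $\theta>0$, then $\mathbb E\,e_\lambda(X)^2\ge\sigma^24^{-5k-8}$ for all $n$ and $T$.*

The proof is in Appendix F.

## 6 Conclusion

This article determines the order of the best error of a multi-threshold neuron on a constant Gaussian input, for fixed $T$ and all threshold and spike budgets. That order depends only on the number of spike patterns. It extends to uneven currents under the assumptions of Theorem 4.8. For dense firing and bounded symmetric unimodal densities, it fails as soon as the tails are heavier than Gaussian.

The results concern a single neuron, and we report no network experiments. Outside Theorem 4.5 the constants in the upper bounds are large, so we claim no gain at small sizes such as $n=4$. The exact constants, the optimal order for heavy tails, and a table-free rule under a spike cap remain open.

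## A Proof of Lemma 4.4 and Theorem 4.3

Write $\kappa=\min(k,n)$ and $\rho=n/\kappa\ge1$. In this appendix, $c$ and $C$ are positive constants that depend only on $T$ and may change from line to line. The *size* of a pattern is its number of nonzero entries.

### A.1 Counting Patterns

**Lemma A.1.**

1. *$\log N\le C\kappa\log(2\rho)$.*
2. *Let $h=\lfloor\kappa/(2T)\rfloor$. At least half of the patterns have size at least $h$. For $j\le h$, the fraction with size at most $j$ is at most $2^{j+1-h}$.*
3. *Suppose that $\kappa\ge20T$ and $0\le r\le\min(C_1\rho,n/2)$. Let $Q$ be the set of patterns in $\mathcal P(n-r,T,k-1)$ with size at least $\kappa/(5T)$. Then $|Q|\ge(2T+1)^{-4C_1}N/(40T\rho)$.*

*Proof.* For part 1, $N\le(2T)^\kappa\sum_{j\le\kappa}\binom nj\le(2eT\rho)^\kappa$.

For part 2, let $a_j$ count the patterns of size $j$. If $j<h$, such a pattern uses at most $Tj\le k-1$ spikes, so any zero entry may be changed to $\pm1$. Hence $(j+1)a_{j+1}\ge2(n-j)a_j$. Since $j+1\le n/2$, this gives $a_{j+1}\ge2a_j$. Both claims follow by summing a geometric series.

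For part 3, let $n/2\le m\le n$. The fraction of $\mathcal P(m,T,k)$ with last entry zero is at least $1-k/m$, by symmetry. It is also at least $1/(2T+1)$, since setting the last entry to zero preserves membership. Use the first bound when $\rho\ge4$ and the second when $\rho<4$. In both cases the fraction is at least $(2T+1)^{-4/\rho}$. Removing $r$ coordinates gives

$$N(n-r,T,k)\ge(2T+1)^{-4C_1}N.$$

We have $\min(k-1,n-r)\ge\kappa/2$ and $\lfloor\kappa/(4T)\rfloor\ge\kappa/(5T)$. By part 2, at least half of $\mathcal P(n-r,T,k)$ has size at least $\kappa/(5T)$. Moving a nonzero entry one unit toward zero gives a pattern in $\mathcal P(n-r,T,k-1)$, and each of these arises in at most $2n$ ways. Thus

$$N(n-r,T,k-1)\ge N(n-r,T,k)/(20T\rho).$$

By part 2 again, at least half of these patterns lie in $Q$. □

### A.2 Low Frequencies

Put $\xi_0=\sqrt\kappa/(2T)$.

**Lemma A.2.** *There is $b=b(T)>0$ such that the following holds for all sufficiently large $\kappa$. Let $\kappa/(5T)\le J\le\kappa$ and $\beta_1,\dots,\beta_J\in[\kappa^{-1/2},2T\kappa^{-1/2}]$. Then*

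$$g(y):=\frac1{2\pi}\int_{-\xi_0}^{\xi_0}e^{-i\xi y}\prod_{j=1}^J\cos(\beta_j\xi)\,d\xi\ \ge\ \frac{e^{-15Ty^2}}{12T}\qquad\text{for }|y|\le b\sqrt\kappa.$$

*Proof.* We use the saddle-point method. By symmetry assume $y\ge0$. Let $F(w)=\prod_j\cosh(\beta_jw)$ and $\zeta=\sin^2(1/(2T))$. Choose $\varepsilon\in(0,1]$ with $\sinh^2\varepsilon\le\zeta/2$. Note that $\beta_j\xi_0\in[1/(2T),1]$. For $0\le t\le\varepsilon\xi_0$,

$$V(t):=(\log F)''(t)=\sum_j\frac{\beta_j^2}{\cosh^2(\beta_jt)}\in\Big[\frac1{15T},\,4T^2\Big].$$

So if $15Ty\le\varepsilon\xi_0$, there is $\theta\in[0,15Ty]$ with $(\log F)'(\theta)=y$.

Write $g(y)=\frac1{2\pi i}\int_{-i\xi_0}^{i\xi_0}F(w)e^{-wy}\,dw$, and move the segment to $\operatorname{Re}w=\theta$. On the two horizontal sides, $|e^{-wy}|\le1$ and

$$|\cosh(\beta_j(t\pm i\xi_0))|^2=\sinh^2(\beta_jt)+\cos^2(\beta_j\xi_0)\le1-\zeta/2.$$

These sides contribute at most $\sqrt\kappa\,e^{-c\kappa}$ in absolute value. The vertical side contributes

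$$F(\theta)e^{-\theta y}\,\frac1{2\pi}\int_{-\xi_0}^{\xi_0}\chi(\xi)\,d\xi,\qquad\chi(\xi)=e^{-i\xi y}\frac{F(\theta+i\xi)}{F(\theta)}.$$

Here $\chi$ is the characteristic function of a sum of independent centered variables. Each is bounded by $4T/\sqrt\kappa$, and their total variance is $V=V(\theta)$. Hence $\chi(\xi)-e^{-V\xi^2/2}\to0$ for each $\xi$ as $\kappa\to\infty$, uniformly in the other data. For $|\xi|\le\xi_0$ we also have

$$|\chi(\xi)|^2=\prod_j\Big(1-\frac{\sin^2(\beta_j\xi)}{\cosh^2(\beta_j\theta)}\Big)\le e^{-V\xi^2/2},$$

because $\sin^2x\ge x^2/2$ for $|x|\le1$. By dominated convergence, $\frac1{2\pi}\int\chi=(2\pi V)^{-1/2}+o(1)\ge1/(6T)$ for large $\kappa$.

Finally, $F(\theta)\ge1$ and $\theta y\le15Ty^2$. Therefore $g(y)\ge e^{-15Ty^2}/(6T)-\sqrt\kappa\,e^{-c\kappa}$, and a small enough $b$ gives the claim. □

### A.3 A Base Code with Few Holes

**Lemma A.3.** *There are $a>0$ and $B\ge1$, depending only on $T$, such that the following holds for all sufficiently large $\kappa$. Let $Q\subseteq\{-T,\dots,T\}^{n'}$ be nonempty and invariant under changing the sign of any entry. Suppose that all its patterns have size in $[\kappa/(5T),\kappa]$. Then $e^{a\kappa}/|Q|\le1/16$, and there is $\lambda\in\mathbb R^{n'}$ such that*

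$$\operatorname{Leb}\Big\{x\in[z-\tfrac12,z+\tfrac12]:\ \operatorname{dist}(x,\lambda\cdot Q)>\frac t{|Q|}\Big\}\le\frac{Be^{Bz^2}}{\sqrt t}\tag{5}$$

*for all $|z|\le a\sqrt\kappa$ and $1\le t\le e^{a\kappa}$.*

*Proof.* The first claim holds for small $a$, because $|Q|\ge2^{\kappa/(5T)}$.

Let $\lambda_i=\kappa^{-1/2}(1+U_i+U_i')$, where all $U_i,U_i'$ are independent and uniform on $[0,\frac12]$. Let $\nu$ be the law of $\lambda\cdot s$ for uniform $s\in Q$. For $\delta=t/|Q|$, let $K_\delta$ be the uniform density on $[-\delta,\delta]$. Splitting the Fourier transform at $|\xi|=\xi_0$ gives

$$\nu*K_\delta=G*K_\delta+H_t,\qquad\widehat G=\widehat\nu\,\mathbf 1_{|\xi|\le\xi_0}.$$

Group the patterns by the absolute values of their entries. Then $G$ is an average of the functions $g$ in Lemma A.2, with the nonzero numbers $|s_i|\lambda_i$ as the $\beta_j$. For every draw of $\lambda$, and for small $a$, it follows that

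$$G*K_\delta\ge ce^{-30Tz^2}\quad\text{on }[z-\tfrac12,z+\tfrac12].\tag{6}$$

We next bound $H_t$. The characteristic function $\varphi$ of $\lambda_i$ has modulus $(\sin x/x)^2$ at $\xi$, where $x=\xi/(4\sqrt\kappa)$. For $|\xi|\ge\xi_0$ and every nonzero integer $j$, we therefore have

$$|\varphi(j\xi)|\le\psi(\xi):=\min(\gamma,16\kappa/\xi^2),$$

where $\gamma=\gamma(T)\in(0,1)$. Also $\int\psi\le16\sqrt\kappa$.

Let $s,s'$ be independent and uniform on $Q$, and let $d$ be the number of entries in which they differ. Given $s'$ and all $|s_i|$, the nonzero entries of $s$ differ from those of $s'$ independently, each with probability at least $1/2$. So $\mathbb E\gamma^d\le((1+\gamma)/2)^{\kappa/(5T)}$. For $|\xi|\ge\xi_0$,

$$\mathbb E_\lambda|\widehat\nu(\xi)|^2\le\mathbb E\,\psi(\xi)^d\le\frac1{|Q|}+\frac{\psi(\xi)}\gamma\,e^{-c\kappa}.$$

Now use Plancherel's identity, with $|\widehat K_\delta|\le1$ and $\|K_\delta\|_2^2=1/(2\delta)$. For small $a$ and $t\le e^{a\kappa}$,

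$$\mathbb E_\lambda\|H_t\|_2^2\le\frac1{2t}+C\sqrt\kappa\,e^{-c\kappa}\le\frac2t.$$

The sum of $\sqrt t\,\|H_t\|_2^2$ over the powers of two $t\in[1,e^{a\kappa}]$ thus has expectation less than 7. Fix $\lambda$ for which this sum is at most 7.

On the set in (5), $\nu*K_\delta$ vanishes. By (6), $|H_t|\ge ce^{-30Tz^2}$ almost everywhere on that set. Chebyshev's inequality gives (5) for powers of two. Rounding $t$ down gives the general case. □

We also need to pass to smaller radii.

**Lemma A.4.** *Let $I$ be a unit interval and $S$ a finite set. Suppose that the points of $I$ within $\delta_0$ of $S$ have measure at least $\mu$. Then, for $0<\delta\le\delta_0$, those within $\delta$ of $S$ have measure at least $(\mu-4\delta_0)\delta/\delta_0$.*

*Proof.* Let $S'$ consist of the points of $S\cap I$ at distance at least $\delta_0$ from both endpoints. Its $\delta_0$-neighborhood lies in $I$ and has measure at least $\mu-4\delta_0$. If $S'$ is nonempty, its $\delta$-neighborhood has measure $2\delta+\sum\min(\text{gap},2\delta)$, summed over consecutive gaps. This is concave in $\delta$ and vanishes at zero, which proves the claim. □

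### A.4 Proof of Lemma 4.4

Put $R=\sqrt{\log N}$. Since $e_\lambda(y)\le|y|$, inequality (4) is immediate for $|y|>R$. It is also immediate when $N$ is bounded. We therefore assume $|y|\le R$.

**Case 1: $\kappa\ge\kappa_0$,** where $\kappa_0=\kappa_0(T)$ is chosen last.

*The thresholds.* Take $a,B$ from Lemma A.3 and set $t_0(z)=16B^2e^{2Bz^2}$. Let $L=a'\sqrt\kappa$. Choose $a'\le a$ small enough that, for large $\kappa$, we have $t_0(z)\le e^{a\kappa/2}$ whenever $|z|\le L/2$. For large $\kappa$ we also have $L\ge1$.

For each integer $m$ with $|m|\le R/L+\frac12$, reserve a group of

$$r_m=\lceil D\rho/(1+m^2)\rceil$$

thresholds. By Lemma A.1(1), $1+m^2\le C\log(2\rho)$. Since $\rho\ge c\log^2(2\rho)$, this gives $r_m\ge cD\log(2\rho)$. We can thus fix $D=D(T)$ so that

$$r_m\ge10\qquad\text{and}\qquad a\kappa r_m/4\ge5\log N.\tag{7}$$

The total $r=\sum_mr_m$ is at most $C_1\rho$, where $C_1$ depends only on $T$. Taking $\kappa_0\ge2C_1$ ensures that $r\le n/2$.

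Let $Q$ be as in Lemma A.1(3), so that $\rho|Q|\ge cN$. Choose the $n-r$ unreserved thresholds by Lemma A.3, and let $S$ be the set of levels generated by $Q$. Draw the thresholds of group $m$ independently and uniformly from $[mL-\frac12,mL+\frac12]$. A pattern in $Q$ together with one reserved spike is within the budget.

*The error.* Let $m$ be an integer nearest to $y/L$, and put $z=y-mL$. Then $|z|\le\min(|y|,L/2)$ and $|m|\le2|y|$. Put $w=t_0(z)/|Q|\le1/16$. Let $U(\omega)$ be the measure of the points of $[z-\frac12,z+\frac12]$ farther than $\omega w$ from $S$. Then

$$U(\omega)\le\begin{cases}1-\omega/2,&0<\omega\le1,\\ \omega^{-1/2}/4,&1\le\omega\le e^{a\kappa/2},\\ e^{-a\kappa/4},&\omega\ge e^{a\kappa/2}.\end{cases}$$

The middle line is (5). The first follows from the case $\omega=1$ and Lemma A.4, and the last follows by monotonicity.

For a threshold $\eta$ in group $m$, the point $y-\eta$ is uniform on $[z-\frac12,z+\frac12]$. By independence, $\mathbb P(e_\lambda(y)>\omega w)\le U(\omega)^{r_m}$. Integrating, and using $e_\lambda(y)\le R$ and (7), we get

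$$\begin{aligned}\mathbb E\,e_\lambda(y)^4&\le4w^4\Big(\int_0^1\omega^3e^{-r_m\omega/2}\,d\omega+4^{-r_m}\int_1^\infty\omega^{3-r_m/2}\,d\omega\Big)+R^4e^{-a\kappa r_m/4}\\&\le C(w/r_m)^4+N^{-4}.\end{aligned}\tag{8}$$

Finally,

$$\frac w{r_m}\le\frac{t_0(z)(1+m^2)}{D\rho|Q|}\le\frac{Ce^{2By^2}(1+4y^2)}N,$$

which proves (4).

**Case 2: $\kappa<\kappa_0$.** We may assume that $n$ is large, since otherwise $N$ is bounded. Then $k=\kappa$, $N\le Cn^k$ and $R=O(\sqrt{\log n})$.

Put $h=\lfloor n/(2k)\rfloor$ and $\Delta=(2h+1)^{1-k}$. Use the thresholds $j(2h+1)^{-i}$ for $1\le j\le h$ and $1\le i<k$. There are at most $n/2$ of them. With at most $k-1$ spikes, they approximate every point of $[-\frac12,\frac12]$ within $\Delta/2$.

For each integer $x$ with $|x|\le R+\frac12$, divide $[x-\Delta/2,x+\Delta/2]$ into $r_x=\lceil n/(10(1+x^2))\rceil$ equal parts, and add their midpoints as thresholds. For large $n$ this adds at most $n/2$ thresholds. If $x$ is an integer nearest to $y$, then

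$$e_\lambda(y)\le\Delta/(2r_x)\le C(1+y^2)n^{-k}.$$

This proves (4). □

### A.5 Proof of Theorem 4.3

For any set $S$ of at most $N$ points, $\mathbb P(\operatorname{dist}(X,S)>\delta)\ge1-2f_{\max}N\delta$. Integrating against $2\delta\,d\delta$ over $0\le\delta\le1/(2f_{\max}N)$ gives

$$\mathbb E\operatorname{dist}(X,S)^2\ge\frac1{12f_{\max}^2N^2}.\tag{9}$$

This proves part 1.

For part 2, take $\lambda$ and $C$ from Lemma 4.4 and put $\lambda'=\tau\sqrt C\,\lambda$. By Cauchy–Schwarz,

$$\mathbb E_\lambda\,e_{\lambda'}(X)^2\le C^{3/2}\tau^2e^{X^2/(2\tau^2)}N^{-2}.$$

Averaging over $X$ shows that some draw of $\lambda'$ has the claimed error. For (3), take $f_{\max}^2=1/(2\pi\sigma^2)$ and $\tau^2=3\sigma^2$. □

## B Proof of Theorem 4.5

Assume $\sigma=1$. The least mean squared error of $N$ free levels for a standard Gaussian is asymptotic to $\sqrt3\pi/(2N^2)$ (Graf and Luschgy 2000, Theorem 6.2). This gives the lower bound.

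For the upper bound, note that

$$2^k\binom nk\le N\le\sum_{j\le k}2^j\binom nj\binom kj.$$

Each term of the sum is at most $k^2/n$ times the next, so $N\sim2^k\binom nk$.

*The thresholds.* Fix $\varepsilon\in(0,\frac18)$ and put $R=4\sqrt{\log N}$. For each integer $x$ with $|x|\le R+1$, reserve $r_x=\lceil\varepsilon n/(k(1+x^2))\rceil$ thresholds, uniform on $[x-\frac12,x+\frac12]$. For large $n$ these number at most $4\varepsilon n/k$. Draw the other $n'$ thresholds from $\mathcal N(0,3/k)$. All draws are independent.

A *$j$-sum* is a signed sum of $j$ distinct unreserved thresholds. There are $M_j=2^j\binom{n'}j$ of them. Each has the density $g_j$ of $\mathcal N(0,3j/k)$. We have $\liminf M_k/N\ge1-4\varepsilon$ and $M_{k-1}\ge kM_k/(2n)$.

*Poisson approximation.* We use Theorem 1 of Arratia, Goldstein, and Gordon (1989). Suppose that each indicator $I_\alpha$ is independent of the family of indicators outside a neighborhood $B_\alpha\ni\alpha$. Then

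$$\Big|\mathbb P\Big(\sum_\alpha I_\alpha=0\Big)-e^{-\sum_\alpha\mathbb EI_\alpha}\Big|\le\sum_\alpha\sum_{\beta\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_\beta+\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\mathbb EI_\alpha I_\beta.$$

Let $j\in\{k-1,k\}$. Let $W$ be a set of measure $O(1/M_j)$ that is disjoint from $-W$. Apply the bound to the events that a $j$-sum lies in $W$. Two sums are neighbors if they share a threshold, so each has at most $M_jk^2/n'$ neighbors.

Opposite sums cannot both lie in $W$. Any other two distinct sums have correlation at most $1-1/j$ in absolute value, so their joint density is $O(\sqrt k)$. Therefore

$$\mathbb P(\text{no $j$-sum lies in }W)=\exp\Big(-M_j\int_Wg_j\Big)+O(k^{5/2}/n).\tag{10}$$

*Uniform integrability.* Put $\delta_0=1/M_{k-1}$. On $[-\frac12,\frac12]$ we have $g_{k-1}\ge0.22$. By (10), each nonzero point of this interval is within $\delta_0$ of a $(k-1)$-sum with probability at least $0.35-o(1)$. Applying (10) to a union of two intervals shows that these events are asymptotically independent at nonzero points $y\ne\pm y'$. So the variance of the covered measure tends to zero. The event $\mathcal G$ that this measure is at least $1/3$ has probability tending to one.

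Condition on unreserved thresholds that satisfy $\mathcal G$. Let $|y|\le R$, and let $x$ be an integer nearest to $y$. Lemma A.4 and the independence of group $x$ give

$$\mathbb P(e_\lambda(y)>\delta)\le\exp\big(-\tfrac14r_x\min(1,\delta/\delta_0)\big).$$

Here $\delta_0/r_x\le2(1+x^2)/(\varepsilon M_k)$. Also $r_x/\log N\ge c\varepsilon n/(k^3\log^2n)\to\infty$, uniformly in $x$. Since $e_\lambda(y)\le R$, integration gives

$$\mathbb E\big[(M_ke_\lambda(y))^4;\mathcal G\big]\le C_\varepsilon(1+y^2)^4\qquad(|y|\le R).\tag{11}$$

*The limit.* For fixed $y\ne0$ and $t>0$, (10) gives $\limsup\mathbb P(M_ke_\lambda(y)>t)\le e^{-2tg_k(y)}$. By (11) and the reverse Fatou lemma,

$$\limsup\mathbb E\big[(M_ke_\lambda(y))^2;\mathcal G\big]\le\int_0^\infty2te^{-2tg_k(y)}\,dt=3\pi e^{y^2/3}.$$

Bound (11) also allows us to integrate this inequality over $|y|\le R$ against the law of $X$. The remaining targets contribute at most $N^2\mathbb E[X^2;|X|>R]\to0$. Since $\mathbb Ee^{X^2/3}=\sqrt3$, choosing a best draw in $\mathcal G$ gives

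$$\limsup N^2QE^*\le3\sqrt3\pi/(1-4\varepsilon)^2.$$

Let $\varepsilon\to0$. □

## C Proof of Theorem 4.6 and Corollary 4.7

### C.1 Proof of Theorem 4.6

Sufficiency is Theorem 4.3. For necessity we use the Kolmogorov–Rogozin inequality (Rogozin 1961). Write $\mathcal Q(Y,\ell)=\sup_y\mathbb P(y\le Y\le y+\ell)$. For independent $Y_i$ and $0<\ell_i\le L$,

$$\mathcal Q\Big(\sum_iY_i,L\Big)\le CL\Big(\sum_i\ell_i^2\big(1-\mathcal Q(Y_i,\ell_i)\big)\Big)^{-1/2},$$

with $C$ absolute. Below, constants may depend on everything except $n$.

Let $f$ be the density of $X$, and assume without loss of generality that $\alpha\le1$. Then $N\ge2^{\alpha n}$. Suppose that for every $n$ some $\lambda$ satisfies $\mathbb E\,e_\lambda(X)^2\le K/N^2$.

*Many levels lie near zero.* Choose $a$ with $\mathbb P(|X|\le a)\ge3/4$. By Markov's inequality, with probability at least $1/2$ we have both $|X|\le a$ and $e_\lambda(X)\le2\sqrt K/N$. Since $f$ is bounded, at least $p_0N$ levels lie in $[-a-1,a+1]$ for large $n$, where $p_0>0$ is a constant. For a uniform pattern $s$, this gives

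$$\mathbb P(|\lambda\cdot s|\le a+1)\ge p_0.\tag{12}$$

*Few thresholds can be large.* Put $\ell_i=\min(|\lambda_i|,1)$ and $V=\sum_i\ell_i^2$. Let $J$ be the support of $s$, and put $V_J=\sum_{i\in J}\ell_i^2$. Given all $|s_i|$, the signs are independent and uniform. The Kolmogorov–Rogozin inequality bounds the conditional probability of the event in (12) by $C/\sqrt{V_J}$.

By Lemma A.1(2), $|J|\ge cn$ with probability $1-o(1)$. Given $|J|=j$, the set $J$ is uniform, so its indicators are negatively correlated. Hence $V_J$ has mean $jV/n$ and variance at most $jV/n$. Chebyshev's inequality now yields

$$p_0\le o(1)+C/V+C/\sqrt V.$$

So $V$ is at most a constant $V_0$ for all large $n$.

*The levels cannot reach far.* At most $V_0$ thresholds have $|\lambda_i|\ge1$. By Cauchy–Schwarz, the absolute values of the others sum to at most $\sqrt{nV_0}$. All levels therefore lie in at most $(2T+1)^{V_0}$ intervals of length $2T\sqrt{nV_0}$. Thus $\{e_\lambda\le1\}$ has measure at most $B\sqrt n$ for a constant $B$.

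It follows that $e_\lambda>1$ on a subset of $[0,B\sqrt n+1]$ of measure at least one. Since $f$ is non-increasing there,

$$f(B\sqrt n+1)\le\mathbb E\,e_\lambda(X)^2\le K4^{-\alpha n}.$$

This holds for all large $n$. Hence $f(x)\le Ce^{-cx^2}$, and $X$ is sub-Gaussian. □

### C.2 Proof of Corollary 4.7

The lower bound of order $4^{-n}$ is (9). Necessity follows from the argument above, with $N=2^n$ and $J=\{1,\dots,n\}$.

For sufficiency, let $r$ be a large constant and let $n$ be large. Apply Lemma A.3 with $T=1$, $\kappa=n-2r$ and $Q=\{-1,1\}^\kappa$. Arrange the other thresholds in $r$ pairs. Both members of pair $j$ equal $\eta_j/2$, where the $\eta_j$ are independent and uniform on $[-\frac12,\frac12]$. Each pair can contribute either $0$ or $\eta_j$.

The thresholds constructed in Lemma A.3 are at most 2. Choosing their signs greedily gives a level in $[-2,2]$, so the error at $y$ is at most $|y|+2$. For $|y|\le L/2$, calculation (8) applies with $m=0$, with $r$ large enough for (7), and with $L+2$ in place of $R$. It gives (4) with $N=2^n$. For $|y|>L/2$, the bound $|y|+2$ already gives (4). Conclude as in Appendix A.5. □

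## D Proof of Theorem 4.8

Assume $\tau=1$. By (2), it suffices to bound $\mathbb Ev[T]^2$.

For part 1, condition on the earlier currents and on any independent randomness of the neuron. Then $m[T]$ has density at most $A$, and $x[T]$ takes at most $N_1$ values. Apply (9).

For part 2, use Lemma 4.4 with one time-step. Multiply (4) by $e^{-(C+1)y^2}$, integrate over $y$, fix a good draw and rescale it. This gives thresholds whose error function $e=e_\lambda$ satisfies

$$\int e(y)^4\exp(-y^2/100)\,dy\le CN_1^{-4}.\tag{13}$$

The firing rule gives $|v[t]|=e(v[t-1]+u[t])$. In particular $|v[T]|\le\sum_t|u[t]|$, so $\mathbb Ev[T]^4\le2T^4$. Since $T\le N_1$, this proves the claim when $N_1$ is bounded. We now assume that $N_1$ is large.

Put $R=\sqrt{20\log N_1}$. The function $e$ is 1-Lipschitz. If $e(y)>1$ at some $|y|\le R+1$, the integral in (13) would be at least $\frac1{16}\exp(-(R+2)^2/100)\ge cN_1^{-2/5}$. So $e\le1$ on $[-R-1,R+1]$.

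Let $\mathcal G$ be the event that $|u[t]|\le R$ for all $t<T$. On $\mathcal G$, induction gives $|v[T-1]|\le1$. The variable $m=m[T]$ has density at most $A$, and $m^2\le2+2u[T]^2$ on $\mathcal G$. By Cauchy–Schwarz and (13),

$$\mathbb E[v[T]^2;\mathcal G]\le\Big(\mathbb E\big[e(m)^4\exp(-m^2/100)\big]\;\mathbb E\big[\exp(m^2/100);\mathcal G\big]\Big)^{1/2}\le\frac{C\sqrt A}{N_1^2}.$$

Finally, $\mathbb P(\mathcal G^c)\le2TN_1^{-20}$. Hence $\mathbb E[v[T]^2;\mathcal G^c]\le2T^{5/2}N_1^{-10}\le2N_1^{-2}$. □

## E Proof of Theorem 4.9

Constants depend only on $q=2T+1$. Put

$$\ell=\lceil\log_qn\rceil+2,\quad m=n-10-\ell,\quad M=q^m,\quad Z=q^{m+\ell},\quad A=\lfloor q^\ell/\sqrt m\rfloor.$$

For $0\le i<m$, draw $a_i$ uniformly from $\{0,\dots,q^{m-1-i}-1\}$. Set $w_i=q^i(1+qa_i)<M$ and $\Lambda_i=w_i+AM$. For $m\le i<m+\ell$, set $\Lambda_i=q^i$. Draw $\eta_1,\dots,\eta_{10}$ uniformly from $\{0,\dots,M-1\}$. All draws are independent. We first work with the unit $\Delta=1/Z$ and a fixed target $y$.

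Since $\Lambda_i\equiv q^i\pmod{q^{i+1}}$, the digit loop ends at zero exactly when its initial integer has the form $\Lambda\cdot s$. For the same reason, $s\mapsto w\cdot s\bmod M$ is a bijection from $\{-T,\dots,T\}^m$ to $\mathbb Z/M\mathbb Z$.

*A sufficient condition for success.* Choose $x\in\frac14\mathbb Z$ with $|x-y|\le\frac18$, and define

$$Q_x=\Big\{s\in\{-T,\dots,T\}^m:\ \Big|Aq^{-\ell}\sum_is_i-x\Big|\le\frac18\Big\},\qquad p_x=|Q_x|/M.$$

Every tested integer $Y$ satisfies $|Y-yZ|\le M$. Suppose that $Y\equiv w\cdot s\pmod M$ for some $s\in Q_x$. Then $Y-\sum_{i<m}\Lambda_is_i$ is a multiple of $M$, and its absolute value is at most $M+Z/4+mTM<Z/2$. It is therefore represented by $\Lambda_m,\dots,\Lambda_{m+\ell-1}$, and the trial succeeds.

For a small constant $b>0$ and $|x|\le b\sqrt m+1$, we have

$$p_x\ge ce^{-Cx^2}.\tag{14}$$

To see this, exponentially tilt the independent uniform digits so that their sum has mean $xq^\ell/A$. The tilt parameter is $O(|x|/\sqrt m)$, and the variance of a digit stays between two positive constants. By the Berry–Esseen theorem, $Q_x$ has tilted probability at least $c$. On $Q_x$, the ratio of the original to the tilted probability is at least $e^{-C(x^2+1)}$.

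*Second moment.* Fix $0\le j\le m$. Let $W$ be a uniformly placed interval of $q^j$ consecutive residues modulo $M$, independent of $w$. Let $S$ count the $s\in Q_x$ with $w\cdot s\in W$. Then $\mathbb ES=p_xq^j$.

Put $h=\lceil\log_2q\rceil$. Then $\gcd(d,q^m)$ divides $q^h$ whenever $0<|d|<q$. Suppose that $s$ and $s'$ differ at an index $i<j-h$. The term $(s_i-s_i')q^{i+1}a_i$ is uniform on a subgroup that contains $q^j\mathbb Z/M\mathbb Z$. Since $W$ contains exactly one element of each class modulo $q^j$, the events $w\cdot s\in W$ and $w\cdot s'\in W$ are independent.

If $s$ and $s'$ agree at all such indices, then $w\cdot s\equiv w\cdot s'$ modulo $q^{\max(j-h,0)}$. For each $s$ counted by $S$, at most $q^h$ such $s'$ are counted. Hence $\operatorname{Var}S\le q^h\mathbb ES$, and

$$\mathbb P(S=0)\le q^{h-j}/p_x.$$

Let $U_{x,j}(w)=\mathbb P(S=0\mid w)$. The sum of $p_xq^{j/2}U_{x,j}(w)/(1+x^2)$ over all $j$ and all $x$ in (14) has bounded expectation. We can therefore fix $w$ such that $U_{x,j}(w)\le Ce^{Cx^2}q^{-j/2}$ for all these $x$ and $j$.

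*Error and cost.* Let $D$ be the first successful value of $d$, with $D=M$ if there is none. The ten offsets are independent, so

$$\mathbb P(D\ge q^j)\le Ce^{Cy^2}q^{-5j}\qquad(0\le j\le m).\tag{15}$$

For $|y|\le b\sqrt m$, this follows from the bound on $U_{x,j}(w)^{10}$. For larger $|y|$, it holds after increasing $C$, because $q^{5m}\le e^{Cy^2}$.

By (15), $\mathbb E(D+1)^4\le Ce^{Cy^2}$. If $D<M$, the error is at most $(D+1)/Z$. If $D=M$, the error is $|y|$. The latter event has probability at most $Ce^{Cy^2}M^{-5}\le Ce^{Cy^2}Z^{-4}$.

So the fourth moment of the error is at most $Ce^{Cy^2}q^{-4n}$, and the expected number of trials is at most $Ce^{Cy^2}$. Rescale $\Delta$ as in Appendix A.5 and average over $X$. By Markov's inequality, one choice of the offsets makes both the mean squared error $O(\tau^2q^{-2n})$ and the expected number of trials $O(1)$. Each trial takes $O(n)$ operations. A target beyond the range of all levels by more than $M\Delta$ cannot succeed and can be rejected at once, so all integers have $O(n)$ digits. □

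## F Proof of Proposition 5.1

Assume $\sigma=1$, and put $b=5k+6$ and $\delta=2^{-b}$. A sum of at most $k$ signed powers of two can be rewritten with at most $k$ terms whose exponents differ pairwise by at least two (Reitwiesner 1960).

Write a level in $[-2,2]$ in this form. Its largest term $\theta2^j$ is at most 3, and its terms below $\delta$ sum to less than $2\delta$ in absolute value. At most $b+2$ of the numbers $\theta2^j$ lie in $[\delta,3]$. After the small terms are deleted, the number of possible sums is therefore at most

$$\sum_{j\le k}2^j\binom{b+2}j\le8^k(5/4)^{b+2}.$$

Every $y\in[-1,1]$ with $e_\lambda(y)\le\delta$ lies within $3\delta$ of one of these sums. Such points have total measure at most $6\delta\,8^k(5/4)^{b+2}<1$. So $e_\lambda>\delta$ on a subset of $[-1,1]$ of measure at least one. The Gaussian density exceeds $1/16$ there, which gives $\mathbb E\,e_\lambda(X)^2\ge\delta^2/16=4^{-5k-8}$. □
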